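# Exact Minimax Risk of Robust Policy Evaluation against an Online Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust online policy evaluation allows outlying rewards that depend on the history, and it handles them with a threshold that changes over time. We ask which schedule of thresholds is exactly optimal against such outliers, and whether an offline estimator is the right benchmark. We work at the critical level, where the conditional probability of corruption has root mean square of order $n^{-1/2}$. For symmetric noise of known shape, we determine the local asymptotic minimax risk over all estimators, including its constant. It is given by a scalar differential equation and is attained by a least-squares temporal difference method whose thresholds *decrease* and whose weights *increase* with time. We also determine the minimax risk of estimators that ignore the order of the observations. It is always strictly larger, and its excess over the unavoidable squared bias is larger by an unbounded factor. Finally, under Huber's model with history-dependent outliers, we derive the worst-case limit distribution and exact asymptotic confidence intervals.

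*Keywords*: Online policy evaluation; adaptive contamination; local asymptotic minimax risk; Huber loss; robust inference.

## 1 Introduction

Policy evaluation estimates the value of a fixed policy from a trajectory of states and rewards. Some of the rewards may be corrupted. Since the data arrive sequentially, whoever corrupts a reward can react to everything that has happened so far, but cannot see what comes next.

Liu, Tu, Chen and Zhang (2023) adopt such a contamination model for temporal difference (TD) learning. Their method, ROPE, applies a smoothed Huber score with a growing threshold $\tau_i$ to the $i$-th observation and gives all observations equal weight. They prove asymptotic normality for contamination rates $\alpha_n=o(n^{-1/2}\tau_n^{-1})$, and they measure success by comparison with offline estimators. In that range the outliers vanish from the limit, so their dependence on the history has no effect.

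We study the level $\alpha_n\asymp n^{-1/2}$, where outliers and sampling noise contribute equally. An online adversary now watches the running estimation error and pushes it further from zero. This has two consequences. Noise that enters early is amplified for longer, so early observations should receive less weight. An outlier does more harm when the accumulated error is large, so late observations should be clipped harder. Our results make this exact.

- We find the local asymptotic minimax risk over all estimators, with both transitions and mean rewards unknown (Theorem 1). It is attained in one pass after a short pilot stage.
- We find the minimax risk over all estimators that depend only on the unordered sample, a class that contains the offline Huber estimator. It is strictly larger at every contamination level (Theorem 3). Its excess over the squared bias grows like $\log(n\alpha_n^2)$, whereas the optimal excess stays bounded (Corollary 4). Thus the order of the data is informative although the environment never changes.
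- In Huber's model with a fixed corruption probability, we obtain the worst-case limit law for general monotone weights (Theorem 5). The usual bias-aware interval undercovers, and equal weights are again never optimal.

### 1.1 Related Works

Exact optimality of clipped scores goes back to Huber (1964). Neighborhoods of radius $n^{-1/2}$, including regression neighborhoods whose radius depends on the covariate, are treated by Bickel (1984) and Rieder (1994). Künsch (1984) treats autoregressions. The optimal scores in this theory do not vary with time. Our root-mean-square budget is a sequential version of the average square neighborhoods in Rieder's book.

For sequential problems with contamination, Chen, Koehler, Moitra and Yau (2021) study regression and bandits, and Wang and Ramdas (2023) construct confidence sequences. Maity and Mitra (2025) prove upper and lower bounds for TD learning. These works need much weaker assumptions on the noise than we do, and they do not identify a minimax constant. Canonne et al. (2023) separate oblivious adversaries from those that see the entire sample, in mean testing. The online adversary lies between these two.

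The closest dynamic games come from robust filtering. Masreliez and Martin (1977) and Ruckdeschel (2010) derive clipped recursions from one-step minimax problems. Levy and Nikoukhah (2013) impose a relative entropy budget at each step and solve the game against a myopic adversary. Our lower bound concerns the whole trajectory and every estimator. The idea that a jammer under a power constraint should respond linearly appears in Başar (1983). With equal weights, the limit law in Section 4 is of the kind found by Chen and Epstein (2022) for sums with ambiguous conditional means. To our knowledge, the two minimax constants, the optimal schedule and the separation between the two classes of estimators are new.

### 1.2 Paper Organization and Notations

Section 2 gives the model, Section 3 the estimator and the minimax theorems, and Section 4 the results on inference. Section 5 concludes. All proofs are in the Appendix.

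We put $t_i=i/n$ and write $w_i=w(t_i)$ for a function $w$ on $(0,1]$. Integrals over time without limits are over $[0,1]$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, $\mu(F)=\sum_s\mu(s)F(s)$, and $\Phi$ for the standard normal distribution function.

## 2 Policy Evaluation under Online Contamination

An environment $\mathcal E=(P,r)$ consists of a transition matrix and a reward function on a finite state space. The chain $(s_i)$ starts from a fixed state $s_1$ and has stationary law $\mu$. Given features $\phi(s)\in\mathbb R^d$ and a discount factor $\gamma\in[0,1)$, let $X_i=\phi(s_i)$ and $Z_i=\phi(s_i)-\gamma\phi(s_{i+1})$. With expectations under stationarity, the TD fixed point is
$$\theta^*=H^{-1}\mathbb E[Xr(s)],\qquad H=\mathbb E[XZ^\top].$$
We estimate $\vartheta(\mathcal E)=v^\top\theta^*$ for a fixed $v\neq0$, in a neighborhood of an environment $\mathcal E_0=(P_0,r_0)$.

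**Condition 1.** $P_0$ is irreducible and aperiodic, and the $d$ feature functions are linearly independent.

This makes $H$ invertible (Tsitsiklis and Van Roy, 1997).

**Condition 2.** The clean reward is $r(s_i)+\varepsilon_i$. The $\varepsilon_i$ are i.i.d., independent of the chain, and have a known, even, positive $C^1$ density $f$. The score $\Lambda=-f'/f$ is Lipschitz, is positive on $(0,\infty)$, and satisfies $\mathbb E\Lambda(\varepsilon)^4<\infty$.

The normal, logistic and all Student $t$ densities qualify.

At step $i$ the adversary knows $\mathcal E$, the past, the transition $(s_i,s_{i+1})$ and the clean reward. It then reports a reward $b_i$, possibly at random. Let $\mathcal F_i$ be generated by everything up to the end of step $i$, and let $\mathcal G_i=\mathcal F_{i-1}\vee\sigma(s_{i+1})$.

**Condition 3.** For a fixed $a>0$ and $\alpha_n=a/(2\sqrt n)$, the probabilities $\pi_i=\mathbb P\{b_i\ne r(s_i)+\varepsilon_i\mid\mathcal G_i\}$ satisfy $\mathbb E\pi_i^2\le\alpha_n^2$ for every $i\le n$.

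We call such an adversary *admissible*. Huber's model with history-dependent outliers is a special case, since there $\pi_i\le\alpha_n$.

Let $\mathcal N_{n,K}$ contain the environments whose entries are within $K/\sqrt n$ of those of $\mathcal E_0$ and whose transition matrix has the same zeros as $P_0$. The local minimax risk is
$$V(a)=\lim_{K\to\infty}\lim_{n\to\infty}\ \inf_{T}\ \sup_{\mathcal E\in\mathcal N_{n,K}}\ \sup_{\text{admissible}}\ n\,\mathbb E\{T-\vartheta(\mathcal E)\}^2 .$$
Here $T$ ranges over all functions of $(s_i,s_{i+1},b_i)_{i\le n}$. Our results hold with either $\liminf$ or $\limsup$ as the inner limit. An estimator is *order-blind* if it depends only on the multiset of these triples. Restricting the infimum to order-blind estimators defines $V^\circ(a)$.

The environment enters the answer through one number. Put
$$h(s)=v^\top H^{-1}\phi(s),\qquad \zeta(s,s')=h(s)\{r(s)+\gamma\phi(s')^\top\theta^*-\phi(s)^\top\theta^*\}.$$
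We rescale $v$ so that $\mu(h^2)=1$ at $\mathcal E_0$. The sequence $\zeta(s_i,s_{i+1})$ has stationary mean zero, and $\kappa^2$ denotes its long-run variance at $\mathcal E_0$. This is the part of the variance caused by the unknown transitions.

## 3 Weighted Least-Squares TD Method for Parameter Estimation

Let $I=\mathbb E\Lambda^2$, $m=\mathbb E|\Lambda|=2f(0)$ and $\bar\tau=\sup|\Lambda|\le\infty$. Split the score into a clipped part and a tail part,
$$\psi_\tau=\max\{-\tau,\min(\Lambda,\tau)\},\qquad \chi_\tau=\Lambda-\psi_\tau .$$
For normal noise, $\psi_\tau$ is Huber's score. Define
$$A(\tau)=\mathbb E\psi_\tau\Lambda,\qquad B(\tau)=\mathbb E\psi_\tau^2,\qquad M(\tau)=\mathbb E|\chi_\tau| .$$
Then $\mathbb E\psi_\tau\chi_\tau=\tau M$ and $A=B+\tau M$. The function $M$ decreases continuously and strictly from $m$ to $0$ on $[0,\bar\tau)$. We extend its inverse by $M^{-1}(x)=0$ for $x\ge m$, and set
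$$\mathcal I(x)=B(M^{-1}(x)),\qquad \mathcal I(0)=I.$$
This function is continuous and nonincreasing. For $\lambda\ge0$, let $J=J_\lambda$ solve
$$J'(t)=\mathcal I\big(a\sqrt{J(t)}\big)+\lambda^2\kappa^2,\qquad J(0)=0, \tag{1}$$
and define thresholds and weights by
$$\tau(t)=M^{-1}\big(a\sqrt{J(t)}\big),\qquad w(t)=\exp\int_0^t\frac{a\,\tau(u)}{\sqrt{J(u)}}\,du . \tag{2}$$
The threshold $\tau$ is nonincreasing and the weight $w$ is nondecreasing.

> **Algorithm 1.** *Input:* weights $w(t)$ and odd scores $g_t$, with $g_i=g_{t_i}$.
>
> 1. Let $n_0=\lceil n^{3/4}\rceil$. Let $\tilde r(s)$ be the median of the rewards reported at state $s$ up to time $n_0$.
> 2. With sums over $n_0<i\le n$, put $\bar A_n=\sum w_i\mathbb E[g_i\Lambda]\big/\sum w_i$.
> 3. As observation $i>n_0$ arrives, form $\tilde b_i=\tilde r(s_i)+g_i(b_i-\tilde r(s_i))/\bar A_n$ and update the two sums below.
>
> *Output:* $\hat\vartheta_n=v^\top\big(\sum w_iX_iZ_i^\top\big)^{-1}\sum w_iX_i\tilde b_i$, or zero if this is undefined.

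### 3.1 Exact Minimax Risk

**Theorem 1.** *Under Conditions 1–3,*
$$V(a)=\max_{\lambda\ge0}\frac{(1+\lambda\kappa^2)^2}{J_\lambda(1)} .$$
*The maximum is attained at a $\lambda^*\in(0,I]$ whose schedule (2) satisfies $\int wA(\tau)=\lambda^*\int w$. Algorithm 1 with these weights and $g_t=\psi_{\tau(t)}$ satisfies, for all $K,L<\infty$,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal N_{n,K}}\ \sup_{\text{admissible}}\ \mathbb E\min\{n(\hat\vartheta_n-\vartheta)^2,L\}\le V(a).$$

Setting $a=0$ in the formula gives the classical efficiency bound $1/I+\kappa^2$. For $a>0$, the quantity $nJ(t)$ is the Fisher information that survives up to time $nt$. The least favorable adversary moves mass between the two tails in proportion to the current estimation error. This removes $\chi_\tau$ from the score at a cost of $M(\tau)/\sqrt J$. As the estimate improves, removal becomes cheaper, and the same budget $a$ removes more.

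When $\kappa=0$ the solution is a single integral. This covers location models and linear regression with a Markov design.

**Corollary 2.** *If $\kappa=0$, then $V(a)=a^2/x^2$, where $x\in(0,m)$ solves $\int_0^x 2u\,\mathcal I(u)^{-1}du=a^2$.*

**Remark 1.** When $\kappa=0$, the function $\tilde J(i)=nJ(i/n)$ solves $\tilde J'=\mathcal I(2\alpha_n\tilde J^{1/2})$. The thresholds and weights then depend on the contamination rate and not on the horizon.

**Remark 2.** The growing thresholds of ROPE remove the clipping bias of asymmetric TD errors. Algorithm 1 clips only the symmetric reward residual and has no such bias. Theorem 1 therefore isolates the effect of the adversary, which pushes the thresholds in the opposite direction.

### 3.2 Minimax Risk of Order-Blind Estimators

For $\beta,\sigma>0$, let $\Psi(\beta,\sigma)$ be the unique positive root of
$$\Psi=\beta+\frac{\sigma^2}{2\beta}\log\Big(1+\frac{2\beta\Psi}{\sigma^2}\Big).$$
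A constant threshold $\tau$ has maximal bias $\beta_\tau=a\tau/A(\tau)$ and variance $\sigma_\tau^2=B(\tau)/A(\tau)^2+\kappa^2$.

**Theorem 3.** *Under Conditions 1–3, for every $a>0$,*
$$V^\circ(a)=\min_{0<\tau<\bar\tau}\Psi(\beta_\tau,\sigma_\tau)^2\qquad\text{and}\qquad V^\circ(a)>V(a).$$

The limits of $\beta_\tau$ and $\sigma_\tau^2$ as $\tau\to0$ are $\beta_0=a/m$ and $\sigma_0^2=m^{-2}+\kappa^2$. They correspond to the median.

**Corollary 4.** *As $a\to\infty$,*
$$0\le V(a)-\beta_0^2\le4\sigma_0^2+o(1),\qquad V^\circ(a)-\beta_0^2=\{2\sigma_0^2+o(1)\}\log a .$$
*If $\kappa=0$, then $V(a)-\beta_0^2\to4\sigma_0^2$.*

On the original scale, $\beta_0^2/n=\alpha_n^2/f(0)^2$ is a floor set by the contamination rate alone. Both risks have this leading term. The corollary concerns the remainder, which is the part that more data can reduce. If the outliers ignore the history, the median has remainder $\sigma_0^2/n$. An online adversary multiplies this by at most four when the order of the data is used, and by about $\log(n\alpha_n^2)$ when it is discarded.

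## 4 Worst-Case Limit Distribution and Statistical Inference

We now consider *Huber's online model* at the environment $\mathcal E_0$. An independent coin with success probability $\alpha_n$ marks each step as corrupted, and the adversary chooses the reported value using the history.

Fix a bounded, odd, Lipschitz score $g$ with $A_g=\mathbb Eg\Lambda>0$, such as the pseudo-Huber score with a fixed threshold. Fix a monotone $w:[0,1]\to(0,\infty)$ with $\int w=1$. With $W$ a standard Brownian motion, put
$$\sigma^2=\frac{\mathbb Eg^2}{A_g^2}+\kappa^2,\qquad \beta=\frac{a\|g\|_\infty\,\mu(|h|)}{2A_g},\qquad \Xi_w=\max_{0\le t\le1}\int_t^1w(u)\,(\sigma\,dW_u+\beta\,du).$$

**Theorem 5.** *Assume Conditions 1 and 2, and run Algorithm 1 with weights $w$ and $g_t=g$ in Huber's online model.*

*(i) For every $x>0$, $\ \sup_{\text{adversaries}}\mathbb P(\sqrt n|\hat\vartheta_n-\vartheta|>x)\to\mathbb P(\Xi_w>x)$. For $w\equiv1$,*
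$$\mathbb P(\Xi_1\le x)=\Phi\Big(\frac{x-\beta}\sigma\Big)-e^{2\beta x/\sigma^2}\,\Phi\Big(-\frac{x+\beta}\sigma\Big). \tag{3}$$

*(ii) For all $\beta,\sigma>0$, some nondecreasing $w$ has $\mathbb E\,\Xi_w^2<\mathbb E\,\Xi_1^2$.*

*(iii) If $w$ is constant near $0$, then $\mathbb E\,\Xi_w^2=\beta^2+\sigma^2\{\int w^2+w(0)\}+o(1)$ as $\beta\to\infty$.*

Let $x_\xi$ be the $(1-\xi)$-quantile of $\Xi_w$. By (i), the interval $\hat\vartheta_n\pm x_\xi/\sqrt n$ has worst-case asymptotic coverage exactly $1-\xi$.

The usual bias-aware interval (see Armstrong and Kolesár, 2018) uses the law of $|N(\beta,\sigma^2)|$, which is (3) without the exponential factor. For $\beta=\sigma$, its 95% half-width is about $2.65\sigma/\sqrt n$, and (3) gives a coverage of about 92.4%. The correct half-width is about $2.85\sigma/\sqrt n$.

By (iii), for large $\beta$ the adversary doubles the variance term under equal weights. Giving a small weight to a short initial stretch removes almost all of this loss.

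## 5 Concluding Remarks

Against an online adversary, the efficiency bound for policy evaluation is given by equation (1), and no estimator based on the unordered sample attains it. Our results are for a fixed finite state space and symmetric noise of known shape, and the optimal schedule takes $a$ and $\kappa$ as inputs.

The lower bounds use the root-mean-square budget of Condition 3. In the smaller model of Section 4, $V(a)$ remains an upper bound and Theorem 5 gives the exact behavior of weighted estimators. We have not determined the minimax constant over all estimators in that model.

## 6 Appendix

For fixed $K$, remainder terms are uniform over the environments, adversaries and indices $i$ under consideration. The chains in $\mathcal N_{n,K}$ are uniformly geometrically ergodic for large $n$. Besides standard stochastic calculus and the martingale functional central limit theorem, we use three results.

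* **Van Trees inequality** (Gill and Levit, 1995, with the $\cos^2$ prior). Suppose the densities are $C^1$ in $\delta\in[-K,K]$, with centered scores and Fisher information at most $\mathcal J$. Then every estimator satisfies $\sup_\delta\mathbb E_\delta(\hat\delta-\delta)^2\ge(\mathcal J+10/K^2)^{-1}$.
* **Le Cam's third lemma** (van der Vaart, 1998, Theorem 6.6). Suppose $(U_n,dQ_n/dP_n)\Rightarrow(U,L)$ under $P_n$ and $\mathbb EL=1$. Then under $Q_n$ the law of $U_n$ converges to $\mathbb E[L\,1\{U\in\cdot\}]$.
* **Convergence of stochastic integrals** (Kurtz and Protter, 1991, Theorem 2.2). Suppose adapted pairs $(Y_n,W_n)$ converge jointly in law in the Skorokhod topology, and the $W_n$ are martingales bounded in $L^2$. Then $\int Y_{n,-}\,dW_n$ converges jointly with them to $\int Y_-\,dW$.

### 6.1 Technical Lemmas

Let $\bar\zeta(s)=\sum_{s'}P(s,s')\zeta(s,s')$ and $u=\sum_{k\ge0}P^k\bar\zeta$. Define
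$$D(s,s')=\zeta(s,s')+u(s')-u(s),\qquad D_i=D(s_i,s_{i+1}).$$
Then $\mathbb E[D_i\mid\mathcal F_{i-1}]=0$, and the stationary mean of $D^2$ at $\mathcal E_0$ is $\kappa^2$. The functions $h,u,D$ are continuous in the environment.

**Lemma 1.** *With $h,D$ evaluated at $\mathcal E_0$, let $\mathcal E_\delta$ have $P_\delta=P_0(1+\delta\lambda D/\sqrt n)$ entrywise and $r_\delta=r_0+\delta h/\sqrt n$. For $|\delta|\le K$ and large $n$, we have $\mathcal E_\delta\in\mathcal N_{n,CK}$ for a constant $C$, and*
$$\sqrt n\{\vartheta(\mathcal E_\delta)-\vartheta(\mathcal E_0)\}=\delta(1+\lambda\kappa^2)+O(n^{-1/2}).$$

*Proof.* The rows of $P_\delta$ sum to one because $D$ is conditionally centered. Under the stationary law of $P_\delta$,
$$\theta_\delta^*-\theta_0^*=H_\delta^{-1}\mathbb E_\delta[X\{r_\delta(s)-Z^\top\theta_0^*\}].$$
Both the expectation and $H_\delta-H_0$ are $O(n^{-1/2})$. Hence $\vartheta(\mathcal E_\delta)-\vartheta(\mathcal E_0)=\mathbb E_\delta\zeta+\delta n^{-1/2}+O(1/n)$. By stationarity, $\mathbb E_\delta\zeta=\mathbb E_\delta D=\delta\lambda\kappa^2n^{-1/2}+O(1/n)$. ∎

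We use two kinds of *schedules* $(w,\tau,\lambda,\rho)$.

* An *online schedule* is given by (1)–(2), with $\rho=w\sqrt J$.
* A *constant schedule* has $w\equiv1$, a constant $\tau\in(0,\bar\tau)$ and $\lambda=A(\tau)$. Here $\rho$ solves $(\rho^2)'=\varsigma^2+2a\tau\rho$ with $\rho(0)=0$, where $\varsigma^2=B+\lambda^2\kappa^2$.

A schedule is *calibrated* if $\int wA(\tau)=\lambda\int w$. Constant schedules are calibrated. For them, separation of variables and the equation $\rho'=\varsigma^2/(2\rho)+a\tau$ give
$$\rho(1)/A=\Psi(\beta_\tau,\sigma_\tau),\qquad \varsigma\sqrt t\le\rho(t)\le\varsigma\sqrt t+a\tau t. \tag{4}$$

**Lemma 2.** *Every schedule has bounded $w$, $\tau(t)=O(t^{-1/6})$, $1/\rho(t)=O(t^{-1/2})$ and*
$$(\rho^2)'=w^2\{B(\tau)+\lambda^2\kappa^2\}+2aw\tau\rho . \tag{5}$$
*Online schedules also satisfy*
$$(wJ)'=w\{A(\tau)+\lambda^2\kappa^2\}, \tag{6}$$
*and the online schedule is calibrated for some $\lambda^*\in(0,I]$.*

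*Proof.* Only online schedules need an argument. The right side of (1) is continuous, nonnegative and nonincreasing in $J$. So the solution is unique and concave, and for $\lambda'\ge\lambda$,
$$J_\lambda(t)\ge tJ_0(1)>0,\qquad 0\le J_{\lambda'}-J_\lambda\le(\lambda'^2-\lambda^2)\kappa^2 .$$
Since $M(\tau)\le\mathbb E\Lambda^4/\tau^3$, we get $\tau(t)=O(t^{-1/6})$. Therefore
$$w'/w=a\tau/\sqrt J=\tau M(\tau)/J=O(t^{-2/3}),$$
uniformly in $\lambda$. Thus $w$ is bounded, and differentiation gives (5) and (6). By dominated convergence, $\lambda\mapsto\int wA(\tau)/\int w$ is a continuous map from $[0,I]$ to $(0,I]$, so it has a fixed point. ∎

**Lemma 3.** *Under any adversary, admissible or not, let $(Y_i)$ be adapted with $Y_0=0$ and $\|Y_i-Y_{i-1}\|_2=O(n^{-1/3})$. Put $q_i=\mathbb EY_i^2$ and $\ell=\lceil\log^2n\rceil$.*

*(i) For uniformly bounded functions $F$ of the state, $p\in\{0,1,2\}$ and $i>\ell$,*
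$$\mathbb E[Y_{i-1}^pF(s_i)]=\mu(F)\,\mathbb EY_{i-1}^p+o(1)(1+q_{i-1}).$$

*(ii) Let $G_0,G_1\ge0$ be piecewise continuous on $(0,1]$ and $O(t^{-2/3})$. Suppose that for $i>\ell$,*
$$n(q_i-q_{i-1})\le G_0(t_i)+G_1(t_i)q_{i-1}+o(1)\,t_i^{-2/3}(1+q_{i-1}).$$
*Then $q_i\le q(t_i)+o(1)$, where $q'=G_0+G_1q$ and $q(0)=0$.*

*Proof.* For (i), $\|Y_{i-1}-Y_{i-\ell}\|_2=o(1)$, and the law of $s_i$ given $\mathcal F_{i-\ell}$ is within $o(1)$ of $\mu$. Replace $Y_{i-1}$ by $Y_{i-\ell}$, condition, and replace back.

For (ii), $q_i=o(1)$ for $i\le\ell$. Iterate the inequality using $1+x\le e^x$. As $t^{-2/3}$ is integrable, the resulting Riemann sums converge uniformly to $\int_0^tG_0(u)\exp(\int_u^tG_1)\,du=q(t)$. ∎

**Lemma 4 (Bahadur representation).** *Let $w$ be positive, monotone and bounded. Let the $g_t$ be odd with a common Lipschitz constant, $\|g_t\|_\infty=O(t^{-1/6})$, and $\bar A_n\to\lambda>0$. Under admissible adversaries,*
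$$\sqrt n(\hat\vartheta_n-\vartheta)=\frac{Y_n}{\lambda\int w}+o_{\mathbb P}(1),\qquad Y_j=\frac1{\sqrt n}\sum_{n_0<i\le j}w_i\{h(s_i)g_i(y_i)+\lambda D_i\},$$
*where $y_i=b_i-r(s_i)$ and $h,D$ are evaluated at the true environment. The same holds with $n_0=0$ and $\tilde r=r_0$.*

*Proof.* With probability tending to one, each state is visited a number of times of order $n_0$ during the pilot stage. That stage contains $O_{\mathbb P}(n^{1/4})=o_{\mathbb P}(\sqrt{n_0})$ outliers. Each median thus lies between clean order statistics whose ranks are within $o_{\mathbb P}(\sqrt{n_0})$ of the middle. Hence $\Delta=\tilde r-r=O_{\mathbb P}(n^{-3/8})$. This also holds if $\tilde r=r_0$.

We have $n^{-1}\sum w_iX_iZ_i^\top=H\int w+o_{\mathbb P}(1)$. Also,
$$\tilde b_i-Z_i^\top\theta^*=\{r(s_i)-Z_i^\top\theta^*\}+\frac{g_i(y_i)}{\bar A_n}+R_i,\qquad R_i=\Delta(s_i)+\frac{g_i(y_i-\Delta(s_i))-g_i(y_i)}{\bar A_n}.$$

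We first show $n^{-1/2}\sum w_iX_iR_i=o_{\mathbb P}(1)$. There are $O_{\mathbb P}(\sqrt n)$ outliers, so replacing $y_i$ by $\varepsilon_i$ in $R_i$ changes this sum by $O_{\mathbb P}(|\Delta|)$. Given the chain and the pilot, the resulting terms are independent. Replacing them by their conditional means costs another $O_{\mathbb P}(|\Delta|)$. For a bounded Lipschitz $g$,
$$\mathbb Eg(\varepsilon+x)-\mathbb Eg(\varepsilon)=\int_0^x\mathbb E[g(\varepsilon+z)\Lambda(\varepsilon)]\,dz=x\,\mathbb Eg\Lambda+O(x^2), \tag{7}$$
with a constant that depends only on $m$ and the Lipschitz constant. What remains is
$$O(\sqrt n|\Delta|^2)+\sum_s\phi(s)\Delta(s)\,n^{-1/2}\sum_iw_i\big(1-\mathbb E[g_i\Lambda]/\bar A_n\big)1\{s_i=s\}.$$
The coefficients in the inner sum add to zero and their squares add to $O(n)$. By geometric ergodicity that sum is $O_{\mathbb P}(\sqrt n)$, which proves the claim.

The sums $n^{-1/2}\sum w_iX_i(\cdot)$ of the other two terms are $O_{\mathbb P}(1)$. The first is a centered functional of the chain. The second is a martingale bounded in $L^2$, plus an outlier contribution of expected size $O(n^{-1}\sum\|g_i\|_\infty)=O(1)$. We may therefore replace the inverse matrix by its limit. Finally, summation by parts gives $\sum w_i\{\zeta(s_i,s_{i+1})-D_i\}=O(1)$. ∎

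**Lemma 5 (Upper bound).** *For a calibrated schedule and $g_t=\psi_{\tau(t)}$, both versions of the estimator in Lemma 4 satisfy, for all $K$ and $L$,*
$$\limsup_n\ \sup\ \mathbb E\min\{n(\hat\vartheta_n-\vartheta)^2,L\}\le\frac{\rho(1)^2}{(\lambda\int w)^2}.$$
*The same bound holds without truncation after projecting $\hat\vartheta_n$ onto the smallest interval containing $\vartheta(\mathcal N_{n,K})$.*

*Proof.* Take $Y$ from Lemma 4. We have $\tau_i=O(n^{1/24})$ for $i>n_0$, so Lemma 3 applies and $\tau_i^2\alpha_n\to0$. Hence, for $i>\max(n_0,\ell)$,
$$n\,\mathbb E(Y_i-Y_{i-1})^2=w_i^2\{B(\tau_i)+\lambda^2\kappa^2\}+o(1).$$
Since $\mathbb Eg_i(\varepsilon)=0$, we have $|\mathbb E[g_i(y_i)\mid\mathcal G_i]|\le2\tau_i\pi_i$. By Cauchy–Schwarz and Condition 3,
$$2n\,\mathbb E[Y_{i-1}(Y_i-Y_{i-1})]\le2aw_i\tau_i\|Y_{i-1}h(s_i)\|_2\le aw_i\tau_i\Big\{\rho_i+\frac{\mathbb E[Y_{i-1}^2h(s_i)^2]}{\rho_i}\Big\}.$$
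Apply Lemma 3(i) to the last expectation. Then apply Lemma 3(ii) with $G_0=w^2(B+\lambda^2\kappa^2)+aw\tau\rho$ and $G_1=aw\tau/\rho$. By (5) the solution is $q=\rho^2$, so $\mathbb EY_n^2\le\rho(1)^2+o(1)$. Lemma 4 gives the first claim. Projection does not increase the error and makes the normalized error bounded, which gives the second. ∎

We next construct the least favorable adversary. Fix a schedule and $\eta\in(0,1)$. Put $k(t)=0$ for $t<\eta$. For $t\ge\eta$, put $k=1/(wJ)$ for an online schedule and $k=a/(M\rho)$ for a constant one. In both cases,
$$kM(\tau)\rho\le a\quad\text{on }[\eta,1],\quad\text{with equality where }\tau>0. \tag{8}$$
From here through Section 6.3, $h$ and $D$ are evaluated at $\mathcal E_0$ and $y_i=b_i-r_0(s_i)$. In environment $\mathcal E_\delta$, the clean density of $y_i$ is $f_i(y)=f(y-\delta h(s_i)/\sqrt n)$. Let $\omega(x)=\log n\cdot\tanh(x/\log n)$ and
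$$Y_j=\frac1{\sqrt n}\sum_{i\le j}w_i\{h(s_i)\psi_{\tau_i}(y_i)+\lambda D_i\}-\frac\delta n\sum_{i\le j}w_i\{A(\tau_i)+\lambda^2\kappa^2\}.$$
The adversary gives $y_i$ the conditional density
$$p_i(y)=f_i(y)+\frac{k_i}{\sqrt n}\,\omega(Y_{i-1})\,h(s_i)\,\chi_{\tau_i}(y)f(y)\,1\{|y|\le\log n\}, \tag{9}$$
by maximal coupling with the clean reward. Let $Q_\delta$ be the resulting law of the data.

**Lemma 6.** *For large $n$ and all $|\delta|\le K$, (9) is a density with $p_i=f_i\{1+o(1)\}$ uniformly, $\mathbb EY_i^2=O(1)$, and the adversary is admissible.*

*Proof.* We have $|\chi_\tau(y)|\le|\Lambda(y)|\le C|y|$. Thus $f/f_i=1+o(1)$ on $|y|\le\log n$, and $p_i/f_i=1+O(n^{-1/2}\log^2n)$. The added term in (9) is odd, so $p_i$ integrates to one.

Since $|\psi_\tau|\le|\Lambda|$, the increments of $Y$ are $O(n^{-1/2})$ in $L^2$. For $i>\ell$,
$$n\,\mathbb E(Y_i-Y_{i-1})^2=w_i^2\{B(\tau_i)+\lambda^2\kappa^2\}+o(1).$$
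By (7) and the definition of $P_\delta$,
$$n\,\mathbb E[Y_i-Y_{i-1}\mid\mathcal F_{i-1}]=w_i\big\{\delta F_i(s_i)+k_ic_i\,\omega(Y_{i-1})h(s_i)^2+O(n^{-1/2})\big\}.$$
Here $c_i=\int_{|y|\le\log n}\psi_{\tau_i}\chi_{\tau_i}f$ lies in $[0,\tau_iM(\tau_i)]$, and
$$F_i(s)=A(\tau_i)\{h(s)^2-1\}+\lambda^2\Big\{\sum_{s'}P_0(s,s')D(s,s')^2-\kappa^2\Big\}$$
has stationary mean $o(1)$. Use $x\omega(x)\le x^2$, (8) and Lemma 3. This gives $\mathbb EY_i^2\le q(t_i)+o(1)$, where
$$q'=w^2(B+\lambda^2\kappa^2)+1\{t\ge\eta\}\,2aw\tau q/\rho,\qquad q(0)=0.$$
By (5), $\rho^2$ solves this equation without the indicator. Since $\tau>0$ near $0$, it follows that $\max_{[\eta,1]}q/\rho^2<1$.

Under maximal coupling, $\pi_i=\frac12\int|p_i-f_i|$. This vanishes for $t_i<\eta$. For $t_i\ge\eta$, Lemma 3(i) and (8) give
$$4n\,\mathbb E\pi_i^2\le k_i^2M(\tau_i)^2\,\mathbb E[Y_{i-1}^2h(s_i)^2]\le a^2\,q(t_i)/\rho_i^2+o(1)<a^2 .\qquad∎$$

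### 6.2 Proof of Results in Section 3.1

*Proof of Theorem 1.* For the calibrated $\lambda^*$, integrating (6) gives $w(1)J(1)=(1+\lambda^*\kappa^2)\lambda^*\int w$. The bound of Lemma 5 is therefore
$$\frac{w(1)^2J(1)}{(\lambda^*\int w)^2}=\frac{(1+\lambda^*\kappa^2)^2}{J_{\lambda^*}(1)} .$$

For the lower bound, take any $\lambda\ge0$, its online schedule, and the laws $Q_\delta$. The density $\prod_iP_\delta(s_i,s_{i+1})p_i(y_i)$ is $C^1$ in $\delta$. The scores of its factors are conditionally centered, so their informations add. The transitions contribute $\lambda^2\kappa^2+o(1)$. The rewards with $t_i<\eta$ contribute $\eta I+o(1)$.

By (6), $\partial_\delta Y_{i-1}=-(wJ)(t_i)+o(1)$. For $t_i\ge\eta$ we thus have $k_i\,\partial_\delta Y_{i-1}=-1+o(1)$, and
$$\sqrt n\,\partial_\delta p_i(y)=h(s_i)\Big[\Lambda\Big(y-\frac{\delta h(s_i)}{\sqrt n}\Big)f_i(y)-\{1+o(1)\}\,\omega'(Y_{i-1})\chi_{\tau_i}(y)f(y)1\{|y|\le\log n\}\Big].$$
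Since $p_i/f_i\to1$ uniformly and $\Lambda$ is Lipschitz and square integrable,
$$n\int\frac{(\partial_\delta p_i)^2}{p_i}\,dy=h(s_i)^2\int\{\Lambda-\omega'(Y_{i-1})\chi_{\tau_i}\}^2f\,dy+o(1).$$
We have $0\le1-\omega'(x)\le\min(1,x^2/\log^2n)$ and $\mathbb EY_{i-1}^2=O(1)$. So the expectation of the last display is $\mathbb E(\Lambda-\chi_{\tau_i})^2+o(1)=B(\tau_i)+o(1)$. By (1), the total Fisher information is at most $J_\lambda(1)+\eta I+o(1)$.

Apply the van Trees inequality to $\hat\delta=\sqrt n\{T-\vartheta(\mathcal E_0)\}/(1+\lambda\kappa^2)$. By Lemma 1,
$$\liminf_n\ \inf_T\ \sup_{|\delta|\le K}n\,\mathbb E_{Q_\delta}\{T-\vartheta(\mathcal E_\delta)\}^2\ge\frac{(1+\lambda\kappa^2)^2}{J_\lambda(1)+\eta I+10/K^2}.$$
These adversaries are admissible by Lemma 6. Let $K\to\infty$ and $\eta\to0$. The resulting bound holds for every $\lambda$ and matches the upper bound at $\lambda^*$. ∎

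*Proof of Corollary 2.* As $\tau\to0$, $B(\tau)\sim\tau^2$ and $m-M(\tau)\sim\tau$. So $\mathcal I(u)\sim(m-u)^2$ as $u\uparrow m$, and the integral diverges at $m$. The function $x(t)=a\sqrt{J(t)}$ solves $2xx'=a^2\mathcal I(x)$. Separate variables and use $V=1/J(1)$. ∎

### 6.3 Proof of Results in Section 3.2

*Proof of Theorem 3.* With a constant schedule, $n_0=0$ and $\tilde r=r_0$, the estimator is order-blind. Lemma 5 and (4) give the upper bound $\Psi(\beta_\tau,\sigma_\tau)^2$ for every $\tau$. We now prove a matching lower bound at one value of $\tau$.

*Step 1: choice of the threshold.* For a constant schedule let $\Pi(t)=\exp\int_t^1a\tau/\rho$. We claim that some $\tau\in(0,\bar\tau)$ satisfies
$$M(\tau)=a\,\frac{\int\rho\Pi}{\int\Pi}. \tag{10}$$
Both sides are continuous in $\tau$. As $\tau\to0$, the left side tends to $m$, and the right side tends to $0$ by (4). As $\tau\to\bar\tau$, the left side tends to $0$.

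Since $(\rho\Pi)'=\Pi\varsigma^2/(2\rho)\ge0$ and $1/\rho$ decreases, Chebyshev's integral inequality gives $\int\Pi\le\int\rho\Pi\int\rho^{-1}\le(2/\varsigma)\int\rho\Pi$. So the right side of (10) is at least $a\varsigma/2$, which stays away from zero as $\tau\to\bar\tau$. This proves the claim. Fix such a $\tau$ and the corresponding laws $Q_\delta$.

*Step 2: the limit experiment.* Let $\mathbb P_0$ be the law of clean data in $\mathcal E_0$. Under $\mathbb P_0$,
$$W_n(t)=n^{-1/2}\sum_{i\le nt}\big(h(s_i)\psi_\tau(y_i)+\lambda D_i,\ \ h(s_i)\chi_\tau(y_i)\big)^\top$$
converges to a planar Brownian motion $W$ with covariance
$$\Gamma=\begin{pmatrix}\varsigma^2&\tau M\\ \tau M&\mathbb E\chi_\tau^2\end{pmatrix}.$$
This matrix is nonsingular because $\psi_\tau$ and $\chi_\tau$ are linearly independent. Let $e_1,e_2$ be the coordinate vectors and $\mathbf 1=e_1+e_2$. Note that $(\Gamma\mathbf 1)_1=A+\lambda^2\kappa^2=A(1+\lambda\kappa^2)$ and $(\Gamma\mathbf 1)_2=\mathbb E\chi_\tau\Lambda$.

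The ratio $dQ_\delta/d\mathbb P_0$ is the clean likelihood ratio of $\mathcal E_\delta$ times $\prod_i(1+\xi_i)$, where
$$\xi_i=\frac{k_i}{\sqrt n}\,\omega(Y_{i-1})h(s_i)\chi_\tau(y_i)1\{|y_i|\le\log n\}\Big\{1-\frac{\delta h(s_i)\Lambda(y_i)}{\sqrt n}+O\Big(\frac{\log^2n}n\Big)\Big\}.$$
The clean log likelihood ratio has the usual expansion $\delta\mathbf 1^\top W_n(1)-\frac12\delta^2\mathbf 1^\top\Gamma\mathbf 1+o_{\mathbb P}(1)$. Put $\tilde W(t)=W(t)-\delta t\,\Gamma\mathbf 1$. Then $Y_{\lfloor nt\rfloor}$ converges to the first coordinate $Y(t)$ of $\tilde W(t)$.

We have $\max|\xi_i|\to0$. Convergence of stochastic integrals and the law of large numbers give, jointly with $W_n$,
$$\sum\xi_i\Rightarrow\int kY\,e_2^\top dW-\delta(\Gamma\mathbf 1)_2\int kY\,dt,\qquad\sum\xi_i^2\Rightarrow\Gamma_{22}\int k^2Y^2\,dt.$$
Hence $dQ_\delta/d\mathbb P_0$ converges, jointly with $W_n$, to
$$L_\delta=\exp\Big(\int\nu^\top dW-\frac12\int\nu^\top\Gamma\nu\,dt\Big),\qquad\nu=\delta\mathbf 1+kYe_2 .$$
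The drift $\nu$ is affine in $W$ with bounded coefficients, so $\mathbb EL_\delta=1$. By Girsanov's theorem, under the law with density $L_\delta$,
$$d\tilde W=kY\,\Gamma e_2\,dt+dW^0, \tag{11}$$
where $W^0$ is a Brownian motion with covariance $\Gamma$. This linear equation does not involve $\delta$. Therefore $W(1)\sim N(\delta\Gamma\mathbf 1,C_\eta)$ for a matrix $C_\eta$ that does not depend on $\delta$.

*Step 3: order-blind estimators see only $W(1)$.* Let $T_n$ be order-blind and $U_n=\sqrt n\{T_n-\vartheta(\mathcal E_0)\}$. By projection we may assume that $U_n$ is bounded. Any subsequence has a further subsequence along which $(U_n,W_n)\Rightarrow(U,W)$ under $\mathbb P_0$.

Fix $j$. Divide the completed excursions of the chain from $s_1$ into $2^j$ consecutive groups with equally many excursions, leaving fewer than $2^j$ at the end. Rearrange the groups, together with their rewards, by a fixed permutation $\mathfrak s$. This is a bijection of the sample space that preserves the multiset of triples. It therefore preserves $\mathbb P_0$ and $U_n$.

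By the law of large numbers, each group has length $n2^{-j}+o_{\mathbb P}(n)$. Let $\mathfrak sW$ denote the path obtained by permuting the increments of $W$ over the $2^j$ dyadic intervals. Since $W_n$ has a continuous limit, its rearranged version is uniformly within $o_{\mathbb P}(1)$ of $\mathfrak sW_n$. Hence $(U,\mathfrak sW)$ has the same law as $(U,W)$.

For bounded $F$, the variable $\mathbb E[F(U)\mid W]$ is thus invariant under every dyadic permutation. So are the symmetric kernels of its Wiener chaos expansion. A kernel then has the same average over all dyadic cubes of generation $j$ whose sides are distinct intervals. These cubes have total volume tending to one, so by martingale convergence each kernel is constant almost everywhere.

Multiple Wiener integrals of constants are functions of $W(1)$. So the law of $U$ given $W$ depends only on $W(1)$. Multiplying the measure by $L_\delta(W)$ does not change this conditional law. By Le Cam's third lemma and Lemma 1, for each $\delta$ the risk of $T_n$ converges to that of a randomized estimator of $\delta(1+\lambda\kappa^2)$ in the model $N(\delta\Gamma\mathbf 1,C_\eta)$. The van Trees inequality, with $K\to\infty$, gives the lower bound
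$$\frac{(1+\lambda\kappa^2)^2}{(\Gamma\mathbf 1)^\top C_\eta^{-1}\Gamma\mathbf 1}. \tag{12}$$

*Step 4: the information in $W(1)$.* As $1/\rho$ is integrable, $C_\eta$ converges as $\eta\to0$ to the covariance $C$ obtained from (11) with $k=a/(M\rho)$ on all of $(0,1]$. These matrices are nonsingular. Indeed, $Y(1)$ is a nondegenerate functional of the first coordinate of $W^0$, and the component of $W^0$ independent of that coordinate enters only the second coordinate of $\tilde W(1)$, additively.

For $\eta=0$, the first coordinate of (11) reads $dY=(a\tau/\rho)Y\,dt+e_1^\top dW^0$. Hence
$$Y(1)=\int\Pi\,e_1^\top dW^0,\qquad\operatorname{Var}Y(t)=\rho(t)^2,\qquad\operatorname{Cov}(Y(t),Y(1))=\rho(t)^2\Pi(t).$$
Integrating (11) and using (10),
$$Ce_1=\Big(\int\Pi\Big)\Gamma e_1+\frac aM\Big(\int\rho\Pi\Big)\Gamma e_2=\Big(\int\Pi\Big)\Gamma\mathbf 1 .$$
In particular $\rho(1)^2=(\Gamma\mathbf 1)_1\int\Pi$. Therefore
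$$(\Gamma\mathbf 1)^\top C^{-1}\Gamma\mathbf 1=\frac{(\Gamma\mathbf 1)_1}{\int\Pi}=\frac{A^2(1+\lambda\kappa^2)^2}{\rho(1)^2}.$$
So (12) tends to $\rho(1)^2/A^2=\Psi(\beta_\tau,\sigma_\tau)^2$. This proves the formula for $V^\circ$.

*Step 5: strict inequality.* Let $g$ be bounded with $\mathbb Eg\Lambda=1$, and let $\tilde w\ge0$ have integral one. Let $R$ be continuous, positive and differentiable on $(0,1]$, with $R(0+)=0$ and
$$(R^2)'\ge\tilde w^2(\mathbb Eg^2+\kappa^2)+2a\tilde w\|g\|_\infty R. \tag{13}$$
Let $J$ and $\tau(t)$ belong to the online schedule with $\lambda=\lambda^*$. Using $x^2+y^2\ge2xy$ and $a\sqrt J\ge M(\tau(t))$,
$$\begin{aligned}(R\sqrt J)'&\ge\frac{\sqrt J}{2R}\,\tilde w^2(\mathbb Eg^2+\kappa^2)+\frac R{2\sqrt J}\big(\mathbb E\psi_{\tau(t)}^2+\lambda^2\kappa^2\big)+a\sqrt J\,\tilde w\|g\|_\infty\\&\ge\tilde w\big\{\mathbb Eg\psi_{\tau(t)}+\lambda\kappa^2+\mathbb Eg\chi_{\tau(t)}\big\}=\tilde w(1+\lambda\kappa^2).\end{aligned}$$
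Integration gives $R(1)^2\ge V(a)$.

Now take $\tilde w\equiv1$, $g=\psi_\tau/A(\tau)$ and $R=\rho/A(\tau)$ for the constant $\tau$ of Step 1. Then $R(1)^2=V^\circ(a)$. The second inequality above is strict unless $g$ is proportional to $\psi_{\tau(t)}$. Proportionality fails for small $t$, because then $\tau<\tau(t)<\bar\tau$. Hence $V^\circ(a)>V(a)$. ∎

*Proof of Corollary 4.* Since $\mathcal I$ vanishes on $[m,\infty)$, we have $J_0(1)\le m^2/a^2$, and so $V\ge\beta_0^2$. The choices
$$g=\operatorname{sign}(\cdot)/m,\qquad\tilde w=2t,\qquad R=\beta_0t^2+2\sigma_0^2t/\beta_0$$
satisfy (13). Hence $V\le(\beta_0+2\sigma_0^2/\beta_0)^2=\beta_0^2+4\sigma_0^2+o(1)$. If $\kappa=0$, Corollary 2 and $\mathcal I(u)\sim(m-u)^2$ give $m-x\sim2m/a^2$. Thus $V=\beta_0^2+4/m^2+o(1)$.

The equation for $\Psi$ gives $\Psi(\beta,\sigma)^2=\beta^2+2\sigma^2\log\beta+O(1)$ as $\beta\to\infty$, uniformly for $\sigma$ in compact subsets of $(0,\infty)$. Letting $\tau\to0$ in Theorem 3 yields $V^\circ\le\beta_0^2+2\sigma_0^2\log a+O(1)$.

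The minimizing threshold has $\beta_\tau^2\le V^\circ$, so $A(\tau)/\tau\to m$ as $a\to\infty$. The ratio $A(\tau)/\tau=\mathbb E[|\Lambda|\min(|\Lambda|/\tau,1)]$ is nonincreasing and is smaller than $m$ for $\tau>0$. Hence the minimizer tends to zero. It follows that $\sigma_\tau\to\sigma_0$, while $\beta_\tau\ge\beta_0$. This gives the matching lower bound. ∎

### 6.4 Proof of Results in Section 4

*Proof of Theorem 5.* (i) Take $Y$ from Lemma 4, with $\lambda=A_g$, and put $U_i=Y_i/A_g$. Let $z_i$ be the sign of $U_{i-1}$, with $z_i=1$ if $U_{i-1}=0$. Define $S_j=\sum_{i\le j}z_i(U_i-U_{i-1})$.

We have $|U_i|-|U_{i-1}|\ge S_i-S_{i-1}$. Equality holds unless $z_iU_i<0$, in which case $|U_i|=O(n^{-1/2})$. Sum the inequality from an arbitrary index, and sum the equality from the last such $i$, or from $0$ if there is none. This gives
$$|U_n|=\max_{j\le n}(S_n-S_j)+O(n^{-1/2}).$$

Under any sequence of adversaries, the martingale part of $S$ has increments $O(n^{-1/2})$, and its predictable variation converges to $\sigma^2\int_0^tw^2$. So it converges in law to $\sigma\int_0^tw\,dW$.

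The predictable increments of $S$ are at most $n^{-1/2}w_i\alpha_n|h(s_i)|\,\|g\|_\infty/A_g$. The partial sums of these bounds converge uniformly in probability to $\beta\int_0^tw$. They are attained in the limit by the adversary whose outliers satisfy $z_ih(s_i)g(y_i)\ge|h(s_i)|(\|g\|_\infty-1/n)$.

By a time change and Girsanov's theorem, $\Xi_w$ has no atoms. The convergence now follows from Lemma 4 and the continuous mapping theorem. By time reversal, $\Xi_1$ has the law of $\max_{t\le1}(\sigma W_t+\beta t)$, whose distribution function is (3).

(ii) Let $w=1-\eta$ on $[0,\frac12)$ and $w=1+\eta$ on $[\frac12,1]$. Reverse time, pass to the clock $\int w^2$, and rescale that clock to $[0,1]$. Then $\Xi_w$ has the law of
$$\max_{0\le u\le1}\big\{\sigma\sqrt{1+\eta^2}\,W_u+\beta G_\eta(u)\big\},\qquad G_\eta(u)=\max\Big\{\frac{(1+\eta^2)u}{1+\eta},\ 1-\frac{(1+\eta^2)(1-u)}{1-\eta}\Big\}.$$
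Uniformly in $u$, $G_\eta(u)=u-\eta\min(u,1-u)+O(\eta^2)$. At $\eta=0$ the maximizer $u^*$ is almost surely unique and lies in $(0,1)$. So the maximum has right derivative $-\beta\min(u^*,1-u^*)$ at $\eta=0$. By dominated convergence, the right derivative of $\mathbb E\,\Xi_w^2$ is $-2\beta\,\mathbb E[\Xi_1\min(u^*,1-u^*)]<0$.

(iii) Write
$$\Xi_w=\beta+\sigma\int w\,dW+L,\qquad L=\max_{0\le t\le1}\Big\{-\int_0^tw\,(\sigma\,dW+\beta\,du)\Big\}.$$
Outside an event whose probability is exponentially small in $\beta$, $L$ equals $w(0)\sup_{t\ge0}(-\sigma W_t-\beta t)$. This variable is exponential with mean $w(0)\sigma^2/(2\beta)$. Both variables have fourth moments that stay bounded as $\beta\to\infty$. Hence $2\beta\,\mathbb EL\to w(0)\sigma^2$ and $\mathbb EL^2\to0$. Expanding the square proves the claim. ∎
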